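# The Worst-Case Price of Sequential Testing over All Properties of Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathcal P$ be a set of distributions on $n$ symbols that can be tested with $f(\epsilon)$ samples at every given total variation distance $\epsilon$. A sequential tester is not told the distance $d$ from the source to $\mathcal P$. It must stop quickly when $d>0$, and with probability $2/3$ never stop when $d=0$. The doubling method of Daskalakis and Kawase achieves this at the cost of a factor $L\approx\log\log(1/d)$. We study how far this factor can be reduced for general $\mathcal P$. The answer is governed by
$$\rho=\min\{L,\ \sqrt L\,\log^{1/4}n,\ \sqrt L+\log^{3/4}n\}.$$
If $f$ is monotone and at least doubles when $\epsilon$ is halved, then $O(f(d/4)\rho+\rho^2/d^2)$ samples suffice. Conversely, for all large $n$ and all $L\ge\log\log n$, we construct a property with $f(\epsilon)=O(\rho/\epsilon^2)$ on which every stopping rule needs $\Omega(\rho^2/d^2)$ samples, at some distance with $\log\log(1/d)=\Theta(L)$.

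A second property has $f(\epsilon)=O(\sqrt N/\epsilon^2)$ with $N=\Theta(n^{1/6})$. When $\log\log n\le L\le\sqrt{\log n}$, it needs $\Omega(\sqrt N L/d^2)$ samples in the same sense, so the doubling method is optimal for it.

**Keywords and phrases** distribution testing, sequential testing, iterated logarithm, lower bounds

## 1 Introduction

A distribution tester is usually given a distance parameter, and it chooses its sample size accordingly. An experimenter who does not know how badly the null hypothesis fails would prefer to sample until the evidence is convincing. This freedom has a price already for a coin. Detecting an unknown bias $d$ takes order $L/d^2$ tosses, where $L\approx\log\log(1/d)$, while $O(1/d^2)$ tosses suffice when $d$ is known [10, 8].

Daskalakis and Kawase [8] studied the question for categorical data. Their rule runs a fixed-sample tester at the distances $1/2,1/4,\dots$, and takes a majority of $O(\log j)$ runs at stage $j$. For identity testing this gives $O(\sqrt n\,L/d^2)$ samples. The same method applies to any null hypothesis.

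Fawzi, Flammarion, Garivier and Oufkir [11] showed that the factor $L$ is wasteful for identity and closeness. For uniformity, the right bound is $(\sqrt{nL}+L)/d^2$. Like the high-confidence testers of [9], their rules use statistics designed for these particular problems. Blanc, Canonne and Waingarten [3] give instance-wise guarantees, again for uniformity. These works leave two questions. Does any null hypothesis that is substantially harder than a coin require the full factor $L$? And how much can be saved for all null hypotheses?

The answers depend on the alphabet size. With $\lambda=\log n$, the factor $\rho$ in the abstract has four regimes.

| Range of $L$ | $L\le\lambda^{1/2}$ | $\lambda^{1/2}\le L\le\lambda$ | $\lambda\le L\le\lambda^{3/2}$ | $L\ge\lambda^{3/2}$ |
|---|---|---|---|---|
| Order of $\rho$ | $L$ | $\sqrt L\,\lambda^{1/4}$ | $\lambda^{3/4}$ | $\sqrt L$ |

We prove three results.

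1. Theorem 1 gives, in each regime, a property whose sequential complexity exceeds its fixed-sample complexity by a factor $\Omega(\rho)$.
2. Theorem 2 gives a property for which the bound of [8] is exactly right throughout $\log\log n\le L\le\sqrt{\log n}$, with a power of $n$ in place of $n$.
3. Theorem 3 gives a stopping rule for every property. It matches Theorem 1.

In the hard properties, very rare symbols carry a certificate that helps the tester. A null distribution occasionally fails to show its certificate, and then looks like a far distribution. We make one distribution run this risk at many scales, while keeping the property easy to test at every distance.

This also explains the plateau at $\lambda^{3/4}$. A distribution on $n$ symbols has at most $n$ distinct probabilities, so it can run this risk at only a limited number of scales. Our rule exploits this by bounding the total error separately for each null distribution.

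Several ingredients have precedents. Certificates that contribute little to the distance appear in Fischer and Fortnow [12], and proofs for distribution testers in Chiesa and Gur [7]. The use of $k$ samples from a witness of length $k^2$ is reminiscent of birthday repetition [1]. The upper bound adapts the conditioning argument of information-theoretic de Finetti theorems [5, 2]. Blanc and Valiant [4] combined a related argument with subsampling to compare adaptive and oblivious adversaries.

### 1.1 Model

Logarithms are natural, $n\ge3$, and $\lambda=\log n$. A *property* is a nonempty closed set $\mathcal P$ of distributions on $[n]$. We write $d(p)$ for the total variation distance from $p$ to $\mathcal P$.

An *$\epsilon$-tester* takes a fixed number of i.i.d. samples. It accepts each $p\in\mathcal P$, and rejects each $p$ with $d(p)\ge\epsilon$, with probability at least $2/3$. The property is *$f$-testable* if it has an $\epsilon$-tester with at most $f(\epsilon)$ samples for every $\epsilon\in(0,1]$.

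A *stopping rule* decides after each sample whether to stop, and $\tau$ denotes its stopping time. Extending the terminology of [8], the rule is *proper* if $\Pr_p[\tau<\infty]\le1/3$ for every $p\in\mathcal P$. Put
$$L(d)=\log\log(e^e/d),\qquad \rho(n,L)=\min\{L,\ \sqrt L\,\lambda^{1/4},\ \sqrt L+\lambda^{3/4}\}.$$
All implied constants, and the constants $c,C>0$ in the theorems, are absolute.

### 1.2 Our results

▶ **Theorem 1** (Lower Bound in Every Regime). *Let $n\ge C$, $L\ge\log\log n$ and $\rho=\rho(n,L)$. There is a $(C\rho/\epsilon^2)$-testable property on $[n]$ such that, for every proper rule, some $p$ with $d=d(p)>0$ and $L\le L(d)\le3L$ satisfies*
$$\Pr_p\left[\tau\le c\rho^2/d^2\right]<2/3.$$

▶ **Theorem 2** (Lower Bound with Polynomial Sample Complexity). *Let $n\ge C$ and $L\ge\log\log n$. For some $N=\Theta(n^{1/6})$ there is a $(C\sqrt N/\epsilon^2)$-testable property on $[n]$ such that, for every proper rule, some $p$ with $d=d(p)>0$ and $L\le L(d)\le3L$ satisfies*
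$$\Pr_p\left[\tau\le \frac{c\sqrt N}{d^2}\min\{L,\ (L\lambda)^{1/3},\ \lambda^{2/3}\}\right]<2/3.$$

The minimum equals $L$ when $L\le\sqrt\lambda$. In that range the doubling method is optimal for this property.

▶ **Theorem 3** (Upper Bound for Every Property). *Let $\mathcal P$ be $f$-testable, where $f\ge1$ is nonincreasing and $f(\epsilon/2)\ge2f(\epsilon)$. There is a proper rule such that every $p$ with $d=d(p)>0$ satisfies*
$$\Pr_p\left[\tau\le C\left(f(d/4)\,\rho+\rho^2/d^2\right)\right]\ge2/3,\qquad\text{where }\rho=\rho(n,L(d)).$$

By Theorem 1, $\rho$ cannot be replaced in this bound by a function of smaller order anywhere in the range $L\ge\log\log n$. For uniformity and $L\ge\lambda^{3/2}$, Theorem 3 recovers the bound of [11] from any $O(\sqrt n/\epsilon^2)$-sample tester. If $f(\epsilon)\ge\rho/\epsilon^2$, it improves on the doubling bound $O(f(d/4)L)$ whenever $\log n=o(L^2)$.

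The hard properties are artificial and depend on $n$ and $L$. The rule in Theorem 3 is not computationally efficient. One finer question also remains open. If we consider only $f(\epsilon)=n^{\Omega(1)}/\epsilon^2$, then in the two middle regimes Theorems 2 and 3 differ by a factor of up to $O(\lambda^{1/12})$.

## 2 Known Results

We write $D$ for relative entropy, and use its chain rule, data processing, Pinsker's inequality, and
$$\textstyle\sum_y(\sqrt{p(y)}-\sqrt{q(y)})^2\le D(p\|q)\le\chi^2(p\|q).$$
Two further facts are standard, and we prove them in the form we need. The first is the usual quadratic estimator (compare [6]).

▶ **Lemma 4.** *Let $\psi$ map symbols into a Euclidean space, and let $a$ be a vector in that space. Let $F(\psi)$ be the Frobenius norm of $\mathbb E_p[\psi\otimes\psi]$, so that $F(\psi)^2=\mathbb E\langle\psi(X),\psi(X')\rangle^2$ for independent $X,X'\sim p$. From $2m$ samples one can estimate $\Delta=\|\mathbb E_p\psi-a\|$ within $25\sqrt{F(\psi)/m}$, with probability $0.99$.*

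**Proof.** Let $T=\langle\bar\psi-a,\bar\psi'-a\rangle$, where $\bar\psi,\bar\psi'$ are the means over the two halves of the sample. Put $u=\sqrt{F(\psi)/m}$. The covariance of $\psi$ is dominated by $\mathbb E[\psi\otimes\psi]$. Hence $\mathbb ET=\Delta^2$ and $\operatorname{Var}T\le2u^2\Delta^2+u^4$.

By Chebyshev's inequality, $|T-\Delta^2|\le15u\Delta+10u^2$ with probability $0.99$. The error of the estimate $\sqrt{T_+}$ is at most both $|T-\Delta^2|/\Delta$ and $\sqrt{|T-\Delta^2|}$. Use the first bound if $\Delta\ge u$ and the second otherwise. ◀

The second is a simple form of soft covering [14].

▶ **Lemma 5.** *Let $P_0,P_1$ be densities. Put $P_u=\bigotimes_iP_{u_i}$ for $u\in\{0,1\}^b$, and $\bar P=((P_0+P_1)/2)^{\otimes b}$. If $u^1,\dots,u^W$ are independent and uniform, then*
$$\mathbb E\,D\Big(\tfrac1W\textstyle\sum_wP_{u^w}\,\Big\|\,\bar P\Big)\le(1+\chi^2(P_1\|P_0))^b/W.$$

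**Proof.** By independence, the expected $\chi^2$-divergence is at most
$$\frac1W\,\mathbb E_u\int \frac{P_u^2}{\bar P}=\frac1W\left(1+\frac12\int\frac{(P_1-P_0)^2}{P_0+P_1}\right)^b.$$
The last integral is at most $\chi^2(P_1\|P_0)$. ◀

## 3 Lower bounds

In this section $n$ is large, $L\ge\log\log n$, and $\ell=\min\{L,\lambda/2\}$. We first state the disjoint-window argument of [8] for mixtures of null distributions.

▶ **Lemma 6.** *Let $Q$ be a mixture of the i.i.d. laws of members of $\mathcal P$. Let $Q_1,\dots,Q_R$ be laws of sample sequences, and let $0=M_0\le M_1\le\dots\le M_R$. Suppose that for every $k$:*

*(a) on the first $M_{k-1}$ samples, $Q_k$ and $Q$ are within total variation distance $1/12$;*

*(b) every event determined by the first $M_k$ samples that has $Q_k$-probability at least $1/4$ has $Q$-probability greater than $1/(3R)$.*

*Then every proper rule has $Q_k[\tau\le M_k]<2/3$ for some $k$.*

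**Proof.** Otherwise, properness and (a) give $Q_k[M_{k-1}<\tau\le M_k]\ge\frac23-\frac13-\frac1{12}=\frac14$ for every $k$. These events are disjoint, so (b) gives $Q[\tau<\infty]>1/3$. This contradicts properness. ◀

### 3.1 From one scale to many

For $v\in\mathbb R^r$, let $\|v\|^2=\frac1r\sum_iv_i^2$, with the corresponding inner product. The usual unnormalized norms are written $|v|_1,|v|_2,|v|_\infty$. There are $2N$ *data symbols* $(i,\pm)$, $i\in[N]$, which we perturb in pairs as in [13]. For $s\in\mathbb R^N$, define $\hat s\in\mathbb R^{2N}$ by $\hat s(i,\pm)=\pm s_i$. Then $\|\hat s\|=\|s\|$.

▶ **Definition 7.** Let $N\le n^{1/6}$, $1\le\kappa\le\sqrt N$ and $1/n\le h\le1$. An *$(N,\kappa,h)$-gadget* consists of a set $\mathcal S\subseteq\{s\in\mathbb R^N:\|s\|\le1\}$, a set $Y$ of at most $n^{1/3}$ symbols, and a distribution $\sigma_s$ on $Y$ for each $s\in\mathcal S$. It must satisfy two conditions.

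**(G1) Testing is easy with the certificate.** We are given $\eta>0$, $0<\epsilon\le\min\{1,100\eta\}$ and $r\in[0,\frac1{2N}]^{2N}$. Put $\gamma=\kappa\eta^2/\sqrt N$. For a distribution $p$ whose alphabet contains the data symbols and $Y$, let $x=4N(p-r)$ on the data symbols and $t=p/\gamma$ on $Y$. There is a test with $O(\sqrt N/\epsilon^2)$ samples that, whenever $\|x\|\le1$, does the following with probability $0.9$:

- it accepts if $t=\sigma_s$ and $\|x-\eta\hat s\|\le\epsilon/100$ for some $s\in\mathcal S$;
- it rejects if $\|x-\eta\hat s\|\ge\epsilon/2$ for all $s\in\mathcal S$.

**(G2) Testing is hard without it.** There are distributions $\pi_0$ on $\mathcal S\cap\{0,\pm1\}^N$ and $\pi_1$ on $\{0,\pm1\}^N$ such that:

- $|s'-s|_1\ge N/8$ for all $s'\in\operatorname{supp}\pi_1$ and all $s\in\mathcal S$;
- for an independent standard Gaussian vector $Z$, the laws of $\sqrt h\,s+Z$ under $s\sim\pi_0$ and $s\sim\pi_1$ are within total variation distance $1/20$.

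To estimate norms of $x$, let $\psi_0(y)=4Ne_y$ on data symbols and $\psi_0(y)=0$ elsewhere. Then $x=\mathbb E_p\psi_0-4Nr$, and
$$F(\psi_0)=8N\,|p_{\rm data}|_2\le\sqrt{8N}\,(2+\|x\|).\tag{1}$$

▶ **Lemma 8.** *Suppose an $(N,\kappa,h)$-gadget exists with $\kappa h\sqrt N\le\ell$. Then there is an $O(\sqrt N/\epsilon^2)$-testable property on $[n]$ such that, for every proper rule, some $p$ with $d=d(p)>0$ and $L\le L(d)\le3L$ has $\Pr_p[\tau\le cNh/d^2]<2/3$.*

**Proof.** *The property.* Put
$$R=\lfloor e^\ell\rfloor,\qquad \epsilon_k=e^{-e^L}n^{-2k},\qquad\gamma_k=\frac{\kappa\epsilon_k^2}{\sqrt N}\le\epsilon_k^2,\qquad\delta=\frac1{100N}.$$
Extend $\mathcal S\cap\{0,\pm1\}^N$ to a maximal set $\mathcal N\subseteq\mathcal S$ whose points are at $|\cdot|_\infty$-distance at least $\delta$ from each other. Every point of $\mathcal S$ is within $\delta$ of $\mathcal N$. A point $s\in\mathcal N$ is determined by the integers $\lfloor s_i/\delta\rfloor$.

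For $\mathbf s=(s^1,\dots,s^R)\in\mathcal N^R$, put $\theta=\sum_k\epsilon_ks^k$ and define $p_{\mathbf s}$ as follows.

- The data symbol $(i,\pm)$ has mass $(1\pm\theta_i)/(4N)$.
- The *certificate symbol* $(k,y)$, for $y\in Y$, has mass $\gamma_k\sigma_{s^k}(y)$.
- The *digit symbol* $(k,i,z)$ has mass $\gamma_k/N$ if $z=\lfloor s^k_i/\delta\rfloor$, and mass $0$ otherwise.
- One blank symbol has the remaining mass $\frac12-2\sum_k\gamma_k$.

The certificate and digit symbols with index $k$ are the *tags of level $k$*. Their total mass is $2\gamma_k$. Since $|s_i|\le\sqrt N$ and $R\le\sqrt n$, the construction uses $2N+1+R\,(|Y|+O(N^{5/2}))\le n$ symbols. Let $\mathcal P=\{p_{\mathbf s}:\mathbf s\in\mathcal N^R\}$.

*The tester.* Fix $\epsilon$. Let $k$ be the first level with $\epsilon_k<N\epsilon$, or $k=R+1$ if there is none. Call $k$ *active* if $k\le R$ and $\epsilon_k\ge\epsilon/100$. Let $m=\lceil A\sqrt N/\epsilon^2\rceil$ for a large constant $A$. The following steps use separate samples.

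1. Read $s^1,\dots,s^{k-1}$ from the digit symbols in $m$ samples. Reject if this fails.
2. Let $p^\circ\in\mathcal P$ be any member with these first levels. Take $m$ samples, and reject if the empirical $\ell_1$-distance to $p^\circ$ on the non-data symbols exceeds $\epsilon/4$.
3. Put $r(i,\pm)=(1\pm\sum_{j<k}\epsilon_js^j_i)/(4N)$ and estimate $\|x\|$ by Lemma 4. If $k$ is not active, accept exactly when the estimate is at most $\epsilon/10$. If $k$ is active, reject when it exceeds $1/2$, and otherwise run (G1) with $\eta=\epsilon_k$ and the certificate symbols of level $k$.

By (1), the estimate in step 3 has error at most $\epsilon(1+\|x\|)/100$ with probability $0.99$. Also, two members that share their first $k-1$ levels differ on the non-data symbols by at most $4\sum_{k\le j\le R}\gamma_j\le\epsilon/100$ in $\ell_1$.

Suppose $p\in\mathcal P$. Each of its $N$ digit symbols of a level $j<k$ has expected count at least $ANn^{4(k-1-j)}$. So step 1 succeeds with probability $0.99$. The expected sampling error in step 2 is at most $\sum_y\sqrt{p(y)/m}\le2/\sqrt m$, where the sum is over non-data symbols, because the tags have total mass at most $4n^{-4}$. So step 2 is passed with probability $0.99$.

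In step 3, $\|x\|\le\epsilon/50$ if $k$ is not active. If $k$ is active, then $\|x-\epsilon_k\hat s^k\|\le2\epsilon_{k+1}\le\epsilon/100$. In both cases $p$ is accepted with probability greater than $2/3$.

Now suppose $d(p)\ge\epsilon$, and fix the outcome of step 1. If the true non-data distance to $p^\circ$ is at least $\epsilon/2$, then step 2 rejects with probability $0.99$. This follows from Chebyshev's inequality applied to the empirical mean of $\operatorname{sgn}(p-p^\circ)$ on those symbols.

Otherwise, $x$ must be at distance at least $\epsilon/2$ from $0$ in the inactive case, and from every $\epsilon_k\hat s$ in the active case. If it were not, we could take $p^\circ$, or a member whose level $k$ is a point of $\mathcal N$ within $\delta$ of $s$. A difference $v$ in $x$ contributes at most $\|v\|/2$ to the $\ell_1$-distance, and $\epsilon_k\delta\le\epsilon/100$. So this member would be within $\epsilon/2$ of $p$ on the data symbols and within $0.51\epsilon$ elsewhere, contradicting $d(p)\ge\epsilon$. Hence step 3 rejects with probability greater than $2/3$.

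*The alternatives.* Draw $s^1,\dots,s^R$ independently from $\pi_0$, and let $Q$ be the resulting mixture of i.i.d. laws. For a level $k$, draw also $s'\sim\pi_1$. Obtain $p'$ from $p_{\mathbf s}$ by replacing $s^k$ with $s'$ in $\theta$, deleting the tags of level $k$, and dividing by $1-2\gamma_k$. Let $Q_k$ be the mixture of the i.i.d. laws of $p'$. We claim that
$$\epsilon_k/50\le d(p')\le\epsilon_k.\tag{2}$$

The upper bound holds because $d_{\rm tv}(p',p_{\mathbf s})\le\epsilon_k/2+2\gamma_k$. For the lower bound, compare the vector $\theta'$ of $p'$ with the vector $\theta^{\mathbf u}$ of an arbitrary member $p_{\mathbf u}$.

- If $\mathbf u$ first differs from $\mathbf s$ at a level $j<k$, then in some coordinate the two vectors differ by at least $\delta\epsilon_j-4\sqrt N\epsilon_{j+1}\ge N\epsilon_k$.
- Otherwise, (G2) gives $|\theta'-\theta^{\mathbf u}|_1\ge N\epsilon_k/8-4N\epsilon_{k+1}\ge N\epsilon_k/10$.

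Thus $d_{\rm tv}(p',p_{\mathbf u})\ge|\theta'-\theta^{\mathbf u}|_1/(4N)-2\gamma_k\ge\epsilon_k/50$. This proves (2). Since $R,\lambda\le e^L$, it also gives $L\le L(d(p'))\le3L$.

*The windows.* Let $M_k=\lfloor Nh/(10\epsilon_k^2)\rfloor$ for $k\ge1$. Off the tags of level $k$ we have $p'=(1+O(\epsilon_k))p_{\mathbf s}$. Hence $\chi^2(p'\|p_{\mathbf s})=O(\epsilon_k^2)$. As $M_{k-1}\epsilon_k^2\le n^{-3}$, condition (a) of Lemma 6 holds.

For (b), condition $Q$ on seeing no tag of level $k$ in the first $M_k$ samples. For every $\mathbf s$, this event has the same probability
$$(1-2\gamma_k)^{M_k}\ge e^{-0.4\kappa h\sqrt N}\ge e^{-\ell/2}.$$
The conditional law of these samples is therefore that of $Q_k$, with $s'$ drawn from $\pi_0$ instead of $\pi_1$. We show that both laws can be simulated, up to error $o(1)$, by one procedure applied to $g=\sqrt h\,s'+Z$.

First draw the other levels. For each sample, draw its non-data symbol or its pair index $i$. None of this depends on $s'$. By a Chernoff bound, with probability $1-o(1)$ every index occurs at most $\bar m=\lfloor h/(9\epsilon_k^2)\rfloor$ times. It remains to generate, for each $i$, independent signs with mean $\vartheta_i+\epsilon_ks'_i$, where $\vartheta=\sum_{j\ne k}\epsilon_js^j$.

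By sufficiency of the sum, $g_i$ can be split into $\bar m$ independent Gaussians of variance $1$ and mean $s'_i\sqrt{h/\bar m}$. Since $s'_i\in\{0,\pm1\}$, their signs have mean $\beta s'_i$, where $\beta=2\Phi(\sqrt{h/\bar m})-1\ge2\epsilon_k$ and $\Phi$ is the normal distribution function. Keep each sign with probability $\epsilon_k/\beta$. Otherwise replace it by an independent sign of mean $\vartheta_i/(1-\epsilon_k/\beta)$. This completes the simulation.

By (G2), an event of $Q_k$-probability at least $1/4$ has $Q$-probability at least $e^{-\ell/2}(\frac14-\frac1{20}-o(1))>1/(3R)$. Lemma 6 and (2) finish the proof. ◀

### 3.2 The case of convex certificates

Here the certificate expresses each block of $s$ as a convex combination of codewords. With $K$ blocks, about $\sqrt K$ certificate samples are enough to check it.

**Proof of Theorem 1.** First suppose $L\le\lambda^{3/2}$, so that $\rho^2\le\min\{L\sqrt\lambda,4\lambda^{3/2}\}$. Put
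$$b=\min\{\lceil\rho^2\rceil,\lfloor\lambda\rfloor\},\qquad K=\lceil\rho^2/b\rceil,\qquad N=Kb,\qquad\kappa=\sqrt K,\qquad h=\frac1{128}.$$
Then $\rho^2\le N\le3\rho^2$. If $K=1$, then $\kappa\sqrt N=\sqrt b\le2\ell$. Otherwise $b=\lfloor\lambda\rfloor$ and $\kappa\sqrt N=N/\sqrt b\le40\ell$. In both cases $\kappa h\sqrt N\le\ell$.

Let $\mathcal C$ be a list of $W=\lceil e^{b/16}\rceil$ vectors in $\{\pm1\}^b$. Put $\mathcal S=(\operatorname{conv}\mathcal C)^K$ and $Y=[K]\times\mathcal C$, so that $|Y|\le n^{1/3}$. Choose $\sigma_s$ so that the block index $j$ is uniform, and the codeword has conditional mean equal to block $j$ of $s$.

*Condition (G1).* Define $u\in\mathbb R^K$ by $u_j=K\sum_wt(j,w)$. Let $v\in\mathbb R^N$ have block $j$ equal to $K\sum_wt(j,w)\,w$. We estimate
$$\Delta_1=\eta\|u-\mathbf 1\|\qquad\text{and}\qquad\Delta_2=\|x-\eta\hat v\|,$$
and accept if both estimates are at most $\epsilon/10$.

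In the accepting case of (G1), $\Delta_1=0$ and $\Delta_2\le\epsilon/100$. In general, block $j$ of $v$ is $u_j$ times a point of $\operatorname{conv}\mathcal C$. So $v$ is within $\|u-\mathbf 1\|$ of $\mathcal S$, and in the rejecting case $\Delta_1+\Delta_2\ge\epsilon/2$.

Both $\eta u$ and $\eta\hat v$ are means of maps $\psi$ supported on $Y$. For either map, the vectors have squared norm $\eta^2K/\gamma^2$, and vectors from different blocks are orthogonal. Block $j$ has probability $\gamma u_j/K$, so
$$F(\psi)\le\frac{\eta^2K}{\gamma^2}\cdot\frac{\gamma\|u\|}{\sqrt K}=\sqrt N\,\|u\|.$$
By Lemma 4, $O(\sqrt N/\epsilon^2)$ samples estimate $\Delta_1$ within $\epsilon\sqrt{\|u\|}/1000\le\epsilon/1000+\Delta_1/10$. The test therefore rejects if $\Delta_1>\epsilon/5$.

If $\Delta_1\le\epsilon/5$, then $\|u\|\le21$. By (1), the map $\psi_0-\psi$ used for $\Delta_2$ has $F\le F(\psi_0)+F(\psi)=O(\sqrt N)$, since the two maps have disjoint supports. So $\Delta_2$ is estimated within $\epsilon/100$, and (G1) follows.

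*Condition (G2).* Choose the codewords independently and uniformly. Let $\pi_0$ pick a uniform codeword independently in each block, and let $s'$ be uniform on $\{\pm1\}^N$. Apply Lemma 5 to the unit Gaussians with means $\pm\sqrt h$, for which $1+\chi^2=e^{4h}$. The expected divergence between the two laws in (G2) is at most
$$Ke^{4hb}/W\le Ke^{-b/32}=o(1).$$

By Hoeffding's inequality, a block of $s'$ has normalized inner product above $1/2$ with some codeword with probability at most $We^{-b/8}=o(1)$. Hence, with probability $1-o(1)$, this happens in at most half of the blocks. On that event, $|s'-s|_1\ge N\langle s',s'-s\rangle\ge N/4$ for all $s\in\mathcal S$. Fix a list for which both the divergence and the failure probability are $o(1)$. Let $\pi_1$ be the law of $s'$ conditioned on the event. This proves (G2), and Lemma 8 gives the theorem.

Finally suppose $L>\lambda^{3/2}$, so that $\rho^2\le4L$. Here the coin of [8] suffices. Let $\mathcal P$ consist of the uniform distribution on two fixed symbols. It is $O(1/\epsilon^2)$-testable. For $k\le R=\lfloor e^L\rfloor$, let $Q_k$ be the i.i.d. law with probabilities $\frac12\pm\epsilon_k$, where $\epsilon_k=e^{-e^L}L^{-2k}$. Put $M_k=\lfloor L/(8\epsilon_k^2)\rfloor$.

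Condition (a) of Lemma 6 holds because $M_{k-1}\epsilon_k^2\le L^{-3}$. Condition (b) follows from Cauchy–Schwarz:
$$Q[E]\ge Q_k[E]^2(1+4\epsilon_k^2)^{-M_k}\ge e^{-L/2}/16>1/(3R).$$
Since $L\le L(\epsilon_k)\le3L$, the theorem follows. ◀

### 3.3 The case of certificates that name a subspace

**Proof of Theorem 2.** Choose a prime $N\in[n^{1/6}/2,\,n^{1/6}]$, and put
$$\omega=\tfrac12\min\{\ell,(\ell\log N)^{1/3}\},\qquad\kappa=\lceil\omega^2/\log N\rceil,\qquad h=\omega/\sqrt N.$$
Then $\kappa h\sqrt N\le\omega+\omega^3/\log N\le\ell$.

To each of the $W=N^\kappa$ polynomials $w$ of degree less than $\kappa$ over $\mathbb F_N$, assign a set $I_w\subseteq[N]$. Let $V_w$ be the space of vectors that vanish on $I_w$, and let $\mathcal S$ be the union of the unit balls of these spaces. Put $Y=\mathbb F_N^2$. Let $\sigma_s$ be uniform on the graph of some $w$ with $s\in V_w$.

*Condition (G1).* Take $A\sqrt N/\epsilon^2$ samples, for a large constant $A$. Interpolate $w$ from the first $\kappa$ certificate symbols, and reject if there are too few or two share an abscissa. If $t=\sigma_s$, the expected number of certificate symbols is at least $A\kappa/10^4$. Since also $\kappa^2=o(N)$, we recover the right $w$ with probability $0.99$.

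Using fresh samples, estimate $\|x\|$ and the distance from $x$ to $\{\hat s:s\in V_w\}$, each within $\epsilon/100$. Lemma 4 and (1) allow this, because an orthogonal projection does not increase $F$. Accept if the two estimates are at most $\eta+\epsilon/10$ and $\epsilon/10$, respectively. The accepting case of (G1) passes. Conversely, if accurate estimates pass, then $x$ is within $0.22\epsilon$ of some $\eta\hat s$ with $s\in\mathcal S$.

*Condition (G2).* Choose the sets $I_w$ independently and uniformly. Let $\pi_0$ pick $w$ uniformly, then put zeros on $I_w$ and independent uniform signs elsewhere. Let $s'$ have independent coordinates equal to $0,1,-1$ with probabilities $\frac12,\frac14,\frac14$.

Apply Lemma 5 with $P_0$ the standard Gaussian and $P_1$ the equal mixture of the unit Gaussians with means $\pm\sqrt h$. Here $1+\chi^2(P_1\|P_0)=\cosh h\le e^{h^2/2}$. Since $W\ge\max\{N,e^{\omega^2}\}$, the expected divergence is at most $e^{\omega^2/2}/W\le N^{-1/2}$.

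For each $w$, the number of nonzero coordinates of $s'$ in $I_w$ is binomial with parameters $N$ and $1/4$. All these numbers are at least $N/8$, except with probability $We^{-N/32}=o(1)$. On that event $|s'-s|_1\ge N/8$ for all $s\in\mathcal S$. Fix the sets and condition $s'$ as in the previous proof. This gives (G2).

Lemma 8 now yields the lower bound $\Omega(\omega\sqrt N/d^2)$, and $\omega=\Theta(\min\{L,(L\lambda)^{1/3},\lambda^{2/3}\})$. ◀

## 4 Upper bound

### 4.1 A test for one stage

The parameters of this section are unrelated to those of Section 3. We begin with a version of the de Finetti argument of [5, 2] for laws of small relative entropy.

▶ **Lemma 9.** *Let $X_1,\dots,X_{2bm}$ be exchangeable, with relative entropy at most $B$ from $q^{\otimes 2bm}$. There is a $t<bm$ such that the conditional law $\tilde q$ of $X_{t+1}$ given $X_{\le t}$ satisfies*
$$\mathbb E\,D(\tilde q\|q)\le \frac{B}{bm},\qquad\mathbb E\,d_{\rm tv}\big(\operatorname{Law}(X_I\mid X_{\le t}),\ \tilde q^{\otimes m}\big)\le\frac{\sqrt B}{b}$$
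*for every tuple $I$ of $m$ distinct positions beyond $t$.*

**Proof.** Let $q_t$ be the conditional law of $X_{t+1}$ given $X_{\le t}$, and put $h_t=\mathbb E\,D(q_t\|q)$. The chain rule gives $\sum_th_t\le B$. By exchangeability, $\mathbb E[q_{t+j}\mid X_{\le t}]=q_t$. Hence
$$\mathbb E\,D(q_{t+j}\|q_t)=h_{t+j}-h_t.$$
So $h_t$ is nondecreasing, and $h_{bm}\le B/(bm)$. Some $t\in\{0,m,\dots,(b-1)m\}$ therefore has $h_{t+m}-h_t\le B/(b^2m)$.

For this $t$, the expected divergence of the conditional law of the next $m$ symbols from $q_t^{\otimes m}$ is $\sum_{j<m}(h_{t+j}-h_t)\le B/b^2$. Apply Pinsker's inequality and exchangeability. ◀

Add a symbol $\bot$ to the alphabet, and write $p^*=\frac12p+\frac12\delta_\bot$. Repeat an $(\epsilon/2)$-tester a constant number of times, run it on the symbols other than $\bot$, and reject if there are too few of them. For any $m\ge C_0f(\epsilon/2)$, with $C_0$ a suitable constant, this gives an $m$-sample test $\varphi$ with two guarantees.

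- If $p\in\mathcal P$, then $\varphi$ accepts $p^*$ with probability at least $0.99$.
- If $d(q)\ge\epsilon$ and $d_{\rm tv}(r,q^*)\le\epsilon/8$, then $\varphi$ accepts $r$ with probability at most $0.01$.

The second holds because $r$, conditioned on not being $\bot$, is within $\epsilon/2$ of $q$.

The next lemma has two false-alarm guarantees. The weaker one holds for every null distribution. The stronger one holds unless some probability lies in a narrow range.

▶ **Lemma 10.** *Let $\sqrt\lambda\le\ell_0\le\ell$ and $\Lambda=\ell+\ell_0\sqrt\lambda$. There is a deterministic test with $O(m\sqrt\Lambda+\Lambda/\epsilon^2)$ samples that:*

*(i) accepts each $q$ with $d(q)\ge\epsilon$ with probability at most $1/3$;*

*(ii) rejects each $p\in\mathcal P$ with probability at most $e^{-\ell_0}$;*

*(iii) rejects $p\in\mathcal P$ with probability at most $e^{-\ell}$ if no symbol $y$ satisfies $\frac1{100n}<m\,p(y)\le\ell$.*

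**Proof.** For a large constant $A$, put
$$b=\lceil6000\sqrt\Lambda+A\Lambda/(m\epsilon^2)\rceil,\qquad M=2bm,\qquad K=\lceil\ell_0/\sqrt\lambda\rceil.$$
A *refill* is a distribution $(1-\alpha)\delta_\bot+\alpha\nu$. Here $\nu$ is the empirical distribution of $K$ symbols of $[n]$, and $\alpha\le1200\ell_0/M$ is a nonnegative multiple of $1/(100m)$. Any such $\alpha$ satisfies
$$(\alpha m)^2\le\ell_0^2/(100\Lambda)\le K/100.\tag{3}$$
So there are at most $(10\sqrt K+1)n^K\le e^{8\Lambda}$ refills.

Given $w:[n]\to[0,1]$ and a distribution $a$, the *filter* $(w,a)$ keeps a symbol $y$ with probability $w(y)$, and otherwise replaces it by a draw from $a$. For $x\in[n]^M$, choose a uniform ordered tuple of $m$ distinct positions and filter its symbols independently. Let $U_{w,a}(x)$ be the probability that $\varphi$ accepts the result.

Call $w$ *admissible* for $x$ if $\sum_i(w(x_i)-\frac12)^2\le200\ell$. Let $S(x)$ be the supremum of $U_{w,a}(x)$ over admissible $w$ and refills $a$. The test takes $2M$ samples and computes the average $G$ of $S$ over all $M$-element subsamples. It accepts exactly when $G\ge1/2$.

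*Proof of (i).* For a refill $a$, let $E_a$ be the set of $x$ for which $U_{w,a}(x)>0.1$ for some admissible $w$. Suppose that $q^{\otimes M}(E_a)>e^{-11\Lambda}$.

Draw $X$ from $q^{\otimes M}$ conditioned on $E_a$. Choose a witnessing $w$ that depends only on the multiset of $X$. Independently for each $i$, let $Y_i=X_i$ with probability $w(X_i)$, and $Y_i=\bot$ otherwise. Then $Y$ is exchangeable. A coin with success probability $w$ has relative entropy at most $4(w-\frac12)^2$ from a fair coin. Therefore
$$D\big(\operatorname{Law}(Y)\,\|\,(q^*)^{\otimes M}\big)\le11\Lambda+800\ell\le811\Lambda.$$

By Lemma 9, any $m$ coordinates of $Y$ are within total variation distance $0.01$ of a mixture of laws $r^{\otimes m}$ with $\mathbb E\,D(r\|q^*)\le1622\Lambda/M$. For large $A$, we have $d_{\rm tv}(r,q^*)\le\epsilon/16$ with probability $0.99$. Replacing $\bot$ by a draw from $a$ moves $r$ by at most $\alpha\le\epsilon/16$. Thus $\mathbb E\,U_{w,a}(X)\le0.03$, a contradiction.

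A union bound over refills gives $\Pr_q[S>0.1]\le e^{-3\Lambda}<0.05$. Hence $\mathbb EG=\mathbb ES\le0.15$, and Markov's inequality proves (i).

*Proof of (ii) and (iii).* Let $u=\ell_0$ for (ii) and $u=\ell$ for (iii). Suppose that $p$ is rejected with probability greater than $e^{-u}$, and condition the $2M$ samples on rejection. The conditional law is exchangeable and has relative entropy at most $u$ from $p^{\otimes 2M}$.

Apply Lemma 9 with $2b$ in place of $b$. It gives $t<M$ and a law $\tilde p$, determined by $X_{\le t}$. The quantity $H=\sum_y(\sqrt{p(y)}-\sqrt{\tilde p(y)})^2$ satisfies $\mathbb EH\le u/M$. We now choose a filter from $X_{\le t}$ and apply it to the last $M$ samples.

Put $w=\min\{1,p/(2\tilde p)\}$, with $w=1$ where $\tilde p=0$. Checking the cases $p\le2\tilde p$ and $p>2\tilde p$ gives the pointwise bound
$$\tilde p\,(w-\tfrac12)^2\le2(\sqrt p-\sqrt{\tilde p})^2.$$
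So the sum in the definition of admissibility has expectation at most $2u$. Hence $w$ is admissible with probability $0.99$. Also $H\le100u/M$ with probability $0.99$, and we consider prefixes $X_{\le t}$ for which this holds.

Let $J=\{y:\tilde p(y)<p(y)/2\}$. On $J$ we have $(\sqrt p-\sqrt{\tilde p})^2\ge p/12$, so
$$p(J)\le1200u/M.$$
Under $\tilde p$, the filter keeps the mass $\min\{\tilde p,p/2\}$. This falls short of $p/2$ by $\xi=(p/2-\tilde p)_+$. Put
$$a^*=\frac{\xi+\frac12\delta_\bot}{|\xi|_1+\frac12}.$$
Then $(w,a^*)$ maps $\tilde p$ exactly to $p^*$. The mass $\alpha^*$ that $a^*$ gives to $[n]$ is at most $2|\xi|_1\le p(J)$. It remains to replace $a^*$ by a refill.

In case (iii), every $y\in J$ has $m\,p(y)\le600\ell/b\le\ell$. By hypothesis, $m\,p(y)\le1/(100n)$. Thus $m\alpha^*\le0.01$, and the refill $\delta_\bot$ loses at most $0.01$ in acceptance probability.

In case (ii), round $\alpha^*$ down to a multiple $\alpha$ of $1/(100m)$. This loses at most $0.01$. If $\alpha>0$, replace $\xi/|\xi|_1$ by the empirical distribution of $K$ independent draws from it. Averaged over these draws, the $m$ replacement symbols can be coupled to the original ones unless two of them use the same draw. By (3), this has probability at most $(\alpha m)^2/(2K)<0.01$. So some refill loses at most $0.02$ in total.

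In both cases, combining these losses with Lemma 9 gives
$$\mathbb E\,S(X_{M+1},\dots,X_{2M})\ge0.99-0.01-0.01-0.02-\frac{\sqrt u}{2b}>0.9.$$
By exchangeability, the left side equals $\mathbb EG$. But we conditioned on $G<1/2$, a contradiction. ◀

### 4.2 Combining the stages

**Proof of Theorem 3.** For $j\ge1$, put $\epsilon_j=2^{-j}$ and $\ell_j=3+2\log j$. Let $m_j$ be the least power of two that is at least $C_0f(\epsilon_j/2)$. Then $m_{j+1}\ge2m_j$ and $\sum_je^{-\ell_j}<0.1$. Stage $j$ is one of two tests at distance $\epsilon_j$.

- If $\ell_j<\sqrt\lambda$, use a majority vote with $O(m_j\ell_j)$ samples and error at most $e^{-\ell_j}$. Rounding its acceptance probability makes it deterministic and at most doubles its error, which we absorb in the constant.
- Otherwise, use Lemma 10 with $m=m_j$, $\ell=\ell_j$ and $\ell_0=\min\{\ell_j,\ \log(3000n^2\ell_j)\}$.

Each stage reads a prefix of the same sample sequence. The rule stops as soon as some stage has enough samples and rejects.

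*The rule is proper.* Fix $p\in\mathcal P$. Call stage $j$ *critical for $y$* if $\frac1{100n}<m_j\,p(y)\le\ell_j$. Let $j_0$ be the first critical stage for $y$, and let $j_0+u$ be any critical stage for $y$. Then
$$\frac{2^u}{100n}<m_{j_0+u}\,p(y)\le\ell_{j_0+u}\le(1+u)\,\ell_{j_0}.$$
Since $(1+u)^2\le3\cdot2^u$, this gives $1+u\le300n\ell_{j_0}$. So $y$ has at most $300n\ell_{j_0}$ critical stages.

A stage that is critical for no symbol rejects with probability at most $e^{-\ell_j}$. Any stage rejects with probability at most $e^{-\ell_j}+1/(3000n^2\ell_j)$. Over the critical stages of one symbol, the second term sums to at most $1/(10n)$. Summing over the $n$ symbols gives
$$\Pr_p[\tau<\infty]<0.1+0.1<1/3.$$

*The rule is fast.* Let $d=d(p)>0$, and let $j$ be the first stage with $\epsilon_j\le d$. This stage rejects with probability at least $2/3$. We have $\epsilon_j\ge d/2$, $m_j=O(f(d/4))$ and $\ell_j=O(L(d))$.

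If $\ell_j<\sqrt\lambda$, then $\rho(n,\ell_j)=\ell_j$, and the stage uses $O(m_j\rho)$ samples. Otherwise, since $\sqrt\lambda\log\ell_j=O(\lambda^{3/2}+\ell_j)$, we have
$$\Lambda=O\big(\min\{\ell_j\sqrt\lambda,\ \ell_j+\lambda^{3/2}\}\big)=O(\rho^2).$$
In either case the stage uses $O(f(d/4)\rho+\rho^2/d^2)$ samples. ◀

## References

1. S. Aaronson, R. Impagliazzo, and D. Moshkovitz. AM with multiple Merlins. In *Proceedings of CCC*, 2014.
2. M. Berta, L. Gavalakis, and I. Kontoyiannis. A third information-theoretic approach to finite de Finetti theorems. arXiv:2304.05360.
3. G. Blanc, C. L. Canonne, and E. Waingarten. Instance-optimal uniformity testing and tracking. arXiv:2508.02637.
4. G. Blanc and G. Valiant. Adaptive and oblivious statistical adversaries are equivalent. arXiv:2410.13548.
5. F. G. S. L. Brandão and A. W. Harrow. Quantum de Finetti theorems under local measurements with applications. *Communications in Mathematical Physics*, 353(2):469–506, 2017.
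6. S.-O. Chan, I. Diakonikolas, G. Valiant, and P. Valiant. Optimal algorithms for testing closeness of discrete distributions. In *Proceedings of SODA*, 2014.
7. A. Chiesa and T. Gur. Proofs of proximity for distribution testing. In *Proceedings of ITCS*, 2018.
8. C. Daskalakis and Y. Kawase. Optimal stopping rules for sequential hypothesis testing. In *Proceedings of ESA*, article 32, 2017.
9. I. Diakonikolas, T. Gouleakis, D. M. Kane, J. Peebles, and E. Price. Optimal testing of discrete distributions with high probability. arXiv:2009.06540.
10. R. H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. *Annals of Mathematical Statistics*, 35:36–72, 1964.
11. O. Fawzi, N. Flammarion, A. Garivier, and A. Oufkir. Sequential algorithms for testing identity and closeness of distributions. arXiv:2205.06069.
12. E. Fischer and L. Fortnow. Tolerant versus intolerant testing for Boolean properties. *Theory of Computing*, 2:173–183, 2006.
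13. L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*, 54(10):4750–4755, 2008.
14. A. D. Wyner. The common information of two dependent random variables. *IEEE Transactions on Information Theory*, 21(2):163–179, 1975.
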